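\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\kto}{\kappa_{\rightarrow}}
\newcommand{\kone}{\kappa^{(1)}}
\newcommand{\deq}{\triangleq}
\DeclareMathOperator{\Tr}{Tr}
\allowdisplaybreaks

\begin{document}

\title{\huge Approximate Superactivation of Three-Party Purity Distillation from Pairwise Uncorrelated States}
\author{Claude}
\date{Autonomous unpublished manuscript}
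\maketitle

\begin{abstract}
In the purity distillation problem of Atif and Pradhan, Alice and Bob each send one message to Charlie over a rate-limited dephasing channel. We show that the optimal rate can be approximately superactivated. For an absolute constant $c>0$ and infinitely many $d$, we construct two states in which Alice and Bob have dimension $d$, Charlie's share is classical, and every two parties are uncorrelated. Either state yields at most $d^{-c/2}$ pure qubits per copy, at all communication rates and with collective operations on arbitrarily many copies. One copy of each together yields $c\log d$ exactly pure qubits, with $\log d$ bits on each link and no catalyst. It follows that the optimal rate can exceed the single-letter rate proved by Atif and Pradhan by a factor polynomial in $d$ and by an amount of order $\log d$. Within this class of states, both gaps are the largest possible up to the exponent and the constant factor. The same example approximately superactivates the regularized mutual information of local measurements and the regularized locally accessible information. The states are algebraic, apart from one randomly chosen binary matrix.
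\end{abstract}

\section{Introduction}
A laboratory that is closed to its environment cannot create pure states. It can only concentrate the purity already present in its systems. For a single party holding many copies of $\rho$, the optimal rate is the logarithm of the dimension minus the entropy \cite{HHO}. When a state is shared, part of its purity sits in the correlations, and the parties must communicate to recover it \cite{OHHH}. Devetak \cite{Dev} characterized the rate for two parties with one-way classical communication, and Krovi and Devetak \cite{KD} treated a link of bounded rate.

Atif and Pradhan \cite{AP} introduced a version with three parties. Alice and Bob cannot talk to each other, and each has a link of bounded rate to Charlie. Their inner bound starts from one measurement on a single copy of each sender's system, and compresses the outcomes with unstructured or algebraic codes. Bernard and Padakandla \cite{BP} have since obtained one-shot inner bounds for this problem. Atif and Pradhan also note that their bound can be regularized, without estimating what is gained by doing so.

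In this work we show that the gain can be almost the whole rate, and that even the optimal rate of a state does not indicate its value next to another state. We work with states for which Charlie's share is classical and all three two-party marginals are maximally mixed. For these, no purity can be recovered unless both senders take part. Our contributions are as follows, where $d$ is the dimension of each sender and $c$ is an explicit but small constant.
\begin{enumerate}
\item For infinitely many $d$ there are two such states, each of optimal rate at most $d^{-c/2}$, whose product has optimal rate $\Theta(\min\{R_1,R_2,\log d\})$ at all link rates $R_1,R_2$ (Theorem~\ref{thm:main} and Proposition~\ref{prop:limits}).
\item For a mixture of the two, the single-letter rate is at most $d^{-c/2}$ and the optimal rate is of order $\log d$ (Corollary~\ref{cor:gap}). In this class, with $d$ a power of two, the ratio of the two rates never exceeds $2d^4$ and their difference never exceeds $\log d$.
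\item The same gap holds for the mutual information of local measurements \cite{THLD} and for the locally accessible information \cite{BHSS}, both after regularization (Corollary~\ref{cor:corr}).
\end{enumerate}

The closest earlier results concern channels. Hastings \cite{Has} showed that the Holevo information is not additive. Wang \cite{Wang}, building on Collins and Youn \cite{CY}, found channels whose one-use Holevo information tends to zero while their two-use Holevo information diverges. His additivity gap is linear in the number of output qubits, at a quadratic cost in input qubits. Schmitt \cite[Sec.~2.1]{Sch} reports a recent example in which the classical capacity itself is not additive; we have not seen the original. Channel examples bear on the present problem through the case in which Bob is idle and Charlie holds a quantum output. Here Charlie sees only classical data, and the effect has to survive two uncoordinated measurements. In addition, our upper bounds are regularized and exponentially small in the number of qubits, while the joint yield is linear in the total number of qubits. We know of no earlier example of this kind for the quantities in items 1 and 3.

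The proof has to overcome two difficulties. The first is to make two independent states cooperate. In each of our states, Charlie knows the values of the observables $P\otimes P$ for a random group of Pauli operators $P$, as in data hiding with Bell states \cite{DLT}. Alice and Bob do not know the group. We choose two families of groups such that every member of the first meets every member of the second, an idea taken from Blom's key distribution scheme \cite{Blom}. Bell-type measurements across the two states then expose the common subgroup. Such measurements underlie the superactivation of bound entanglement \cite{SST}, and they play the role of the maximally entangled input in \cite{HW}.

The second difficulty is the converse for arbitrarily many copies. We start from a second-moment bound that is stable under tensor products, of the type used in \cite{Mon,FN} and related to the Lov\'asz theta bound on Pauli expectations \cite{HO}. It cannot apply to both states, since it would then apply to their product. As in the example of Smith and Yard \cite{SY}, the two resources must be weak for different reasons. The main new step is the reason for the second state. Each of its groups has a subgroup on whose cosets the second-moment bound does hold, and a sixth-moment argument controls all the cosets together.

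\section{Preliminaries}
\noindent\textbf{Notation:} We write $\log$ for the logarithm to base two, $[n]\deq\{1,\dots,n\}$, and $S$ for the von Neumann entropy. On any matrix algebra, $\tau$ is the trace normalized by $\tau(I)=1$. We put $\|F\|_p\deq\tau(|F|^p)^{1/p}$, and $\|F\|$ is the operator norm. For a function $w$ on a finite set, $|w|\deq(\sum_h w(h)^2)^{1/2}$.

A \emph{density} is an operator $f\geq0$ with $\tau(f)=1$. The quantity $D(f)\deq\tau(f\log f)$ is the relative entropy of the state $f/\Tr f$ to the maximally mixed state. Monotonicity of the R\'enyi divergences in their order gives
\begin{equation}\label{eq:renyi}
D(f)\leq\frac{p}{p-1}\log\|f\|_p\qquad(p>1).
\end{equation}
We also use the standard fact that the orthogonal projection onto a unital $*$-subalgebra, for the inner product $\tau(F^\dagger G)$, is completely positive, unital and trace preserving.

\section{Distributed Purity Distillation}
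We first recall the problem of \cite{AP}.

\begin{definition}\label{def:protocol}
A protocol on $n$ copies of a state $\omega^{ABC}$ uses pure local catalysts $A_C,B_C,C_C$ of any finite dimensions. Alice applies a unitary $A^nA_C\to A_pM_1A_g$ and Bob applies a unitary $B^nB_C\to B_pM_2B_g$. The registers $M_1,M_2$, of dimensions $\Theta_1,\Theta_2$, are each completely dephased and handed to Charlie, who applies a unitary $C^nC_CM_1M_2\to C_pC_g$. The \emph{yield} is
\[
\log\dim(A_pB_pC_p)-\log\dim(A_CB_CC_C).
\]
The \emph{error} is $\Tr\big|\xi-|0\rangle\langle0|\big|$, where $\xi$ is the final state of $A_pB_pC_p$ and $|0\rangle$ is a fixed product vector.
\end{definition}

\begin{definition}
A triple $(P,R_1,R_2)$ is achievable if, for every $\epsilon>0$ and all large $n$, some protocol has error at most $\epsilon$, yield at least $n(P-\epsilon)$, and $\log\Theta_i\leq n(R_i+\epsilon)$ for $i=1,2$.\footnote{In \cite{AP} the inequality for the yield is printed in the opposite direction, which we take to be a misprint.} Let $\kto(\omega,R_1,R_2)$ be the supremum of the achievable $P$, and let $\kto(\omega)$ be its supremum over all finite $R_1,R_2$.
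\end{definition}

\begin{definition}
Let $\cP_d$ be the set of states $\omega^{ABC}$ such that $\dim A=\dim B=d$, the system $C$ is classical, and $\omega^{AB}$, $\omega^{AC}$, $\omega^{BC}$ are maximally mixed. For $\omega\in\cP_d$, the \emph{single-letter rate} is
\[
\kone(\omega)\deq\sup I(UV;C),
\]
where $U$ and $V$ are the outcomes of POVMs on one copy of $A$ and of $B$.
\end{definition}

\begin{remark}\label{rem:AP}
On $\cP_d$ the local purities vanish and $I(U;V)=0$. Hence $\kone$ is the largest rate given by \cite[Theorem 1]{AP} in the case $W=(U,V)$, which is the case proved there. In particular $\kone\leq\kto$. The other case, $W=U+V$, is stated with the rate $I(C;W)+b\,[I(W;U)+I(W;V)-2I(U;V)]$, where $b\in[0,1]$. Its first term is also at most $\kone$. A positive value of the bracket cannot be credited in general: with $U$ a uniform bit and $V$ constant, it would give positive purity from a maximally mixed state.
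\end{remark}

\begin{theorem}\label{thm:main}
Let $c\deq1/756000$. For every sufficiently large integer $\ell$, and $d\deq2^{\ell/c}$, there are states $\rho,\sigma\in\cP_d$, with Charlie's registers of dimension at most $d$, such that the following hold.
\begin{enumerate}
\item[(a)] $\kto(\rho)\leq d^{-c/2}$ and $\kto(\sigma)\leq d^{-c/2}$.
\item[(b)] On one copy of $\rho\otimes\sigma$ there is a protocol with no catalyst, zero error, $\Theta_1=\Theta_2=d$ and yield $c\log d$. Consequently, for all $R_1,R_2\geq0$,
\[
\kto(\rho\otimes\sigma,R_1,R_2)\geq c\min\{R_1,R_2,\log d\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof}. We have not tried to optimize $c$.
\end{proof}

\begin{corollary}\label{cor:gap}
For the same $c$ and $d$ there is a state $\mu\in\cP_d$ such that, for all $R_1,R_2\geq0$,
\[
\kone(\mu)\leq d^{-c/2}\qquad\text{and}\qquad\kto(\mu,R_1,R_2)\geq\frac c4\min\{R_1,R_2,\log d\}.
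\]
\end{corollary}

For a bipartite state, let $I_{\rm c}$ be the largest mutual information between the outcomes of two local measurements. For a state with classical $C$, let $I_{\rm sep}$ be the largest mutual information between $C$ and the outcome of a measurement that is separable across $A:B$. This class includes all measurements by local operations and two-way classical communication.

\begin{corollary}\label{cor:corr}
Let $\omega$ be either of the states $\rho,\sigma$ constructed for Theorem~\ref{thm:main}, and let $n\geq1$.
\begin{enumerate}
\item[(a)] Across the cut $A:BC$, we have $I_{\rm c}(\omega^{\otimes n})\leq nd^{-c/2}$ and $I_{\rm c}(\rho\otimes\sigma)\geq c\log d$.
\item[(b)] We have $I_{\rm sep}(\omega^{\otimes n})\leq nd^{-c/2}$ and $I_{\rm sep}(\rho\otimes\sigma)\geq c\log d$. The lower bound is attained by local measurements without communication.
\end{enumerate}
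\end{corollary}
\begin{proof}
Both corollaries are proved in Appendix~\ref{app:cor}.
\end{proof}

The next result shows that, within $\cP_d$, only the constants in these gaps can be improved.

\begin{proposition}\label{prop:limits}
If $d$ is a power of two and $\omega,\omega'\in\cP_d$, then
\begin{align*}
\kto(\omega,R_1,R_2)&\leq\min\{R_1,\,R_2,\,\log d,\,2d^4\kone(\omega)\},\\
\kto(\omega\otimes\omega')&\leq2d^4\big(\kone(\omega)+\kone(\omega')\big).
\end{align*}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:limits}.
\end{proof}

Since $\rho\otimes\sigma\in\cP_{d^2}$, the first line shows that Theorem~\ref{thm:main}(b) is tight up to a constant factor at every pair of rates. By the second line and Remark~\ref{rem:AP}, the two rates in Theorem~\ref{thm:main}(a) cannot both be made smaller than every inverse power of $d$ while (b) is retained.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
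We construct the states and then give the protocol for their product, which proves (b). The rest of the section proves (a). Throughout, $\ell$ is larger than an absolute constant. This constant never depends on the number $n$ of copies.

\subsection{Construction of the States}
Set
\[
q\deq2^\ell,\qquad r\deq250,\qquad s\deq3r+5,\qquad N\deq4r(s+1)\ell=\ell/c,
\]
so that $d=2^N$ and $q=d^c$. Let $\FF\subset\KK$ be the fields with $q$ and $q^{4r}$ elements, and fix an $\FF$-subspace $\cX_0\subset\KK$ of dimension $r$. Define
\[
\cV\deq\KK\times\KK^s,\qquad\cX\deq\cX_0\times\FF^s\subset\cV.
\]
We use two families of $\FF$-subspaces of $\cV$:
\begin{align*}
L_x&\deq\KK x,&&\text{for }x=(x_0,u)\in\cX\text{ with }u\neq0,\\
L'_y&\deq y\cX,&&\text{for }y\in\KK\setminus\{0\}.
\end{align*}
We call $x$ and $y$ \emph{keys}. Random keys are always uniform and independent. For every pair of keys,
\begin{equation}\label{eq:meet}
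L_x\cap L'_y\supseteq\FF\,yx,
\end{equation}
and the right side has dimension $\ell$ over $\FF_2$.

Identify $\cV$ with $\FF_2^N$ as an additive group. Given a binary $N\times N$ matrix $\Gamma$, to be fixed below, define real Pauli operators on $N$ qubits by
\[
P_h\deq\sX^h\sZ^{\Gamma h},\qquad h\in\cV.
\]
They are orthonormal with respect to $\tau$, and
\begin{equation}\label{eq:pauli}
P_hP_{h'}=\pm P_{h+h'},\qquad P_h^\dagger=P_h^T=(-1)^{h\cdot\Gamma h}P_h,\qquad\sZ^eP_h\sZ^e=(-1)^{e\cdot h}P_h.
\end{equation}
The signs cancel in $P_h\otimes P_h$, so $h\mapsto P_h\otimes P_h$ is a representation of the group $\cV$. For a subgroup $L$ and a character $\chi\colon L\to\{\pm1\}$, the operator
\begin{equation}\label{eq:state}
\omega_{L,\chi}^{AB}\deq\frac1{d^2}\sum_{h\in L}\chi(h)\,P_h\otimes P_h
\end{equation}
is therefore the maximally mixed state on the subspace where $P_h\otimes P_h=\chi(h)$ for all $h\in L$.

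In the state $\rho^{ABC}$, Charlie holds a random key $x$ and a uniformly random character $\chi$ of $L_x$, while Alice and Bob hold $\omega_{L_x,\chi}$. In the state $\sigma^{A'B'C'}$, Charlie holds a random key $y$ and a uniformly random character $\chi'$ of $L'_y$, while Alice and Bob hold $\omega_{L'_y,\chi'}$. Charlie's register has one basis vector for each possible pair of key and character. It is thus maximally mixed, of dimension at most $q^{5r+s}\leq d$. Averaging \eqref{eq:state} over $\chi$, or tracing out either sender, leaves only the term $h=0$. Hence $\rho,\sigma\in\cP_d$.

\subsection{Action of Alice and Bob}
Take one copy of $\rho\otimes\sigma$. For $m\in\FF_2^N$, the operators
\[
\frac1d\sum_{h\in\cV}(-1)^{m\cdot h}P_h^A\otimes P_h^{A'}
\]
are mutually orthogonal projectors of rank $d$ that sum to the identity. Alice applies a unitary $AA'\to M_1A_g$ that maps the range of the $m$-th projector onto $|m\rangle\otimes A_g$. Bob does the same on $BB'$. No catalyst is used. The dephasing channel turns $M_1,M_2$ into the outcomes $m_1,m_2$ of these two projective measurements.

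\subsection{Action of Charlie}
Condition on Charlie's data $(x,\chi,y,\chi')$, and let $h\in\FF\,yx$. By \eqref{eq:meet}, the observable $P_h^A\otimes P_h^B\otimes P_h^{A'}\otimes P_h^{B'}$ has the definite value $\chi(h)\chi'(h)$. It is also the product of an observable measured by Alice and one measured by Bob. So, with certainty,
\begin{equation}\label{eq:parity}
(-1)^{(m_1+m_2)\cdot h}=\chi(h)\chi'(h)\qquad\text{for all }h\in\FF\,yx.
\end{equation}
These are $\ell$ independent affine equations in $(m_1,m_2)$. Controlled on $CC'$, Charlie applies an invertible affine map to $M_1M_2$ that writes their residuals into the first $\ell$ qubits. Those qubits are then exactly in the state $|0\rangle$, and the yield is $\ell=c\log d$. Running this protocol on a fraction $\min\{R_1,R_2,N\}/N$ of the copies proves (b), for every choice of $\Gamma$.

\subsection{Reduction of the Converse to an Entropy Bound}
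The following lemma is the entropy accounting of \cite{Dev}, with Bob and Charlie treated as one party. We include a proof because Definition~\ref{def:protocol} allows catalysts of unbounded size.

\begin{lemma}\label{lem:converse}
Suppose that $\omega^A$ and $\omega^{BC}$ are maximally mixed. Then
\[
\kto(\omega,R_1,R_2)\leq\min\Big\{R_1,\ \sup_n\frac1n\sup I(M;B^nC^n)\Big\},
\]
where the inner supremum is over POVMs on $A^n$ with outcome $M$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:converse}.
\end{proof}

For $h\in\cV^n$, put $P_h\deq\bigotimes_iP_{h_i}$ and $\hat F(h)\deq\tau(P_h^\dagger F)$. For a subgroup $L\subseteq\cV^n$, let
\[
E_LF\deq\sum_{h\in L}\hat F(h)P_h.
\]
By \eqref{eq:pauli}, this is the orthogonal projection onto a unital $*$-algebra, so it maps densities to densities. For sequences of $n$ keys, we write $L_x\deq\prod_iL_{x_i}$ and $L'_y\deq\prod_iL'_{y_i}$.

Consider $n$ copies of $\rho$ or of $\sigma$, and let $L$ stand for $L_x$ or $L'_y$ accordingly. Write Alice's POVM as $\{p_mf_m\}$ with densities $f_m$. Charlie's character has the form $\chi(h)=(-1)^{e\cdot h}$ for some $e\in\cV^n$. By \eqref{eq:pauli} and \eqref{eq:state},
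\begin{equation}\label{eq:steer}
\Tr_{A^n}\big[(p_mf_m\otimes I)\,\omega_{L,\chi}\big]=\frac{p_m}{d^n}\sum_{h\in L}\chi(h)\,\tau(f_mP_h)P_h=\frac{p_m}{d^n}\,\sZ^e(E_Lf_m^T)\sZ^e.
\end{equation}
The trace of this operator is $p_m$, so $M$ is independent of $C^n$. Since $B^nC^n$ is maximally mixed, we get
\begin{equation}\label{eq:holevo}
I(M;B^nC^n)=\sum_mp_m\,\EE_L\,D(E_Lf_m^T).
\end{equation}
As $q^{-1/2}=d^{-c/2}$, part (a) follows from Lemma~\ref{lem:converse}, \eqref{eq:holevo} and the next proposition.

\begin{proposition}\label{prop:entropy}
There is a matrix $\Gamma$ such that, for every $n\geq1$ and every density $f$ on $nN$ qubits,
\[
\EE_x\,D(E_{L_x}f)\leq nq^{-1/2}\qquad\text{and}\qquad\EE_y\,D(E_{L'_y}f)\leq nq^{-1/2}.
\]
\end{proposition}

The proof occupies the remaining two subsections.

\subsection{Choice of the Matrix $\Gamma$}
For a \emph{weight} $w\colon\cV\to[0,\infty)$, define
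\[
\vartheta(w)\deq\Big\|\sum_{h\in\cV}w(h)\,P_h\otimes P_h^\dagger\Big\|.
\]
For a density $f$ we have $|\hat f(h)|^2=\tau\big((f\otimes f)(P_h\otimes P_h^\dagger)\big)$. The operator norm is multiplicative under tensor products. Hence, for any weights $w^1,\dots,w^n$,
\begin{equation}\label{eq:tensor}
\sum_{h\in\cV^n}|\hat f(h)|^2\prod_{i=1}^nw^i(h_i)\leq\prod_{i=1}^n\vartheta(w^i).
\end{equation}

\begin{lemma}\label{lem:random}
Let $N\geq4$. For any list of at most $2^N$ weights on $\FF_2^N$, there is a matrix $\Gamma$ such that every weight $w$ in the list satisfies
\[
\vartheta(w)\leq2^{3\lceil\sqrt N\rceil}\sqrt{N+1}\;|w|.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:random}.
\end{proof}

We apply the lemma to the following weights, none of which depends on $\Gamma$. For $u\in\FF^s$ and $h\neq0$, let
\[
\lambda(h)\deq\PP_x[h\in L_x],\qquad w_u(h)\deq\PP_y\big[h\in y(\cX_0\times\{u\})\big],\qquad\bar w(h)\deq\sum_{u\in\FF^s}w_u(h),
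\]
and let these weights vanish at $h=0$. Note that $\bar w(h)=\PP_y[h\in L'_y]$ for $h\neq0$. For $0\leq j\leq6$ and $(h_0,z)\in\KK\times\KK^s$, let
\[
v_j(h_0,z)\deq\sum_{\substack{u^1,\dots,u^6\in\FF^s\\ \dim\operatorname{span}_\FF(u^1,\dots,u^6)=j}}\PP_{y^1,\dots,y^6}\Big[\sum_{k=1}^6y^ku^k=z\Big].
\]
Superscripts on $u$ and $y$ are indices, not powers.

\begin{lemma}\label{lem:weights}
For all $u\in\FF^s$ and $0\leq j\leq6$,
\[
|\lambda|\leq q^{-2},\qquad|w_u|\leq q^{-r},\qquad|\bar w|\leq q^4,\qquad|v_j|\leq q^{2r+52-rj/2}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:weights}.
\end{proof}

The list has $q^s+9\leq2^N$ members. Since $N=\ell/c$, the factor in Lemma~\ref{lem:random} is at most $q=2^\ell$ for large $\ell$. We can therefore fix $\Gamma$ such that
\begin{equation}\label{eq:theta}
\vartheta(\lambda)\leq q^{-1},\qquad\vartheta(w_u)\leq q^{1-r},\qquad\vartheta(\bar w)\leq q^5,\qquad\vartheta(v_j)\leq q^{2r+53-rj/2}.
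\end{equation}
Nothing else about $\Gamma$ will be used.

\subsection{Analysis of the Entropy}
Let $\delta$ be the indicator of $0\in\cV$, so that $\vartheta(\delta)=1$. For the first family, \eqref{eq:tensor} with the weight $\delta+\lambda$ on every copy gives
\[
\EE_x\|E_{L_x}f\|_2^2\leq(1+q^{-1})^n.
\]
By \eqref{eq:renyi} with $p=2$ and Jensen's inequality, $\EE_xD(E_{L_x}f)\leq n\log(1+q^{-1})\leq nq^{-1/2}$. This is the first claim of Proposition~\ref{prop:entropy}.

For the second family, let $E_0F\deq\tau(F)I$ on a single copy, and put
\[
g_y\deq\Big(\bigotimes_{i=1}^n\big(E_{L'_{y_i}}-E_0\big)\Big)f.
\]
This is the part of $E_{L'_y}f$ whose labels $h$ are nonzero on every copy. In Steps 1--4 we prove that
\begin{equation}\label{eq:goal}
\EE_y\|g_y\|_1\leq q^{-2n}\qquad\text{for every }n\geq1\text{ and every density }f.
\end{equation}
Step 5 converts this into the entropy bound.

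\medskip
\par\textbf{Step 1: Decomposition into cosets:}
Fix $y$. For $u=(u_1,\dots,u_n)\in(\FF^s)^n$, say that an operator has \emph{degree} $u$ if it is a linear combination of the $P_h$ with $h_i\in y_i(\cX_0\times\{u_i\})$ for all $i$. Degrees add under multiplication. The operators of degree $0$ form a unital $*$-algebra $\cA_y$, and we write $E_{\cA_y}$ for the orthogonal projection onto it.

Write $g_y=\sum_ug_{y,u}$, where $g_{y,u}$ has degree $u$. Each $g_{y,u}$ is Hermitian, because $g_y$ is Hermitian and $P_h^\dagger=\pm P_h$. Since the characteristic is two, $g_{y,u}^2\in\cA_y$.

Let $J\subseteq[n]$ and $a\in(\FF^s)^J$. Apply \eqref{eq:tensor} with $w_{a_i}$ on the copies $i\in J$ and $\bar w$ on the others. By \eqref{eq:theta},
\begin{equation}\label{eq:cyl}
\EE_y\sum_{u:\,u_J=a}\|g_{y,u}\|_2^2\leq q^{5n-r|J|}.
\end{equation}
In particular, $\EE_y\|g_y\|_2^2\leq q^{5n}$. Similarly, \eqref{eq:tensor} with the weight $\delta+w_0$ shows that
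\begin{equation}\label{eq:small}
\EE_y\|E_{\cA_y}f'\|_2^2\leq2^n\qquad\text{for every density }f'.
\end{equation}

\medskip
\par\textbf{Step 2: Truncation:}
Let $G_y\deq\sum_ug_{y,u}^2\in\cA_y$, so that $\tau(G_y)=\|g_y\|_2^2$. Let $\Pi_y\in\cA_y$ be the spectral projector of $G_y$ for the interval $[0,q^{16n}]$. Define the Hermitian operators
\[
O_{y,u}\deq\Pi_yg_{y,u}\Pi_y,\qquad O_y\deq\sum_uO_{y,u}=\Pi_yg_y\Pi_y,\qquad H\deq\EE_yO_y.
\]
Then $O_{y,u}$ still has degree $u$, and
\begin{equation}\label{eq:trunc}
\|O_{y,u}\|_2\leq\|g_{y,u}\|_2,\qquad\sum_uO_{y,u}^2\leq\Pi_yG_y\Pi_y\leq q^{16n}I.
\end{equation}
Markov's inequality gives $\tau(I-\Pi_y)\leq q^{-16n}\|g_y\|_2^2$. Also $g_y-O_y=(I-\Pi_y)g_y+\Pi_yg_y(I-\Pi_y)$. By the Cauchy--Schwarz inequality,
\[
\EE_y\|g_y-O_y\|_1\leq2q^{-8n}\,\EE_y\|g_y\|_2^2\leq2q^{-3n}.
\]

Next, let $\tilde f\deq(\mathrm{id}-E_0)^{\otimes n}f$. It is a signed sum of $2^n$ densities, so $\|\tilde f\|_1\leq2^n$. Moreover $E_{L'_y}\tilde f=g_y$, and $O_y$ lies in the range of $E_{L'_y}$. Hence $\tau(\tilde fO_y)=\tau(g_yO_y)=\|O_y\|_2^2$, and
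\[
\big(\EE_y\|O_y\|_1\big)^2\leq\EE_y\|O_y\|_2^2=\tau(\tilde fH)\leq2^n\|H\|.
\]
Combining the last two displays,
\begin{equation}\label{eq:toH}
\EE_y\|g_y\|_1\leq2q^{-3n}+\big(2^n\|H\|\big)^{1/2}.
\end{equation}

\medskip
\par\textbf{Step 3: An operator form of \eqref{eq:cyl}:}
Fix $J$ and $a$ as in Step 1, and let $B_y\deq\sum_{u:\,u_J=a}O_{y,u}^2$. Then $B_y\in\cA_y$ and $0\leq B_y\leq q^{16n}I$. By \eqref{eq:cyl} and \eqref{eq:trunc},
\[
\EE_y\|B_y\|_2^2\leq q^{16n}\,\EE_y\tau(B_y)\leq q^{21n-r|J|}.
\]
For any density $f'$, the Cauchy--Schwarz inequality and \eqref{eq:small} give
\[
\tau(f'\,\EE_yB_y)=\EE_y\,\tau\big((E_{\cA_y}f')B_y\big)\leq\big(2^nq^{21n-r|J|}\big)^{1/2}.
\]
Since $f'$ is arbitrary, we conclude that
\begin{equation}\label{eq:spread}
\EE_y\sum_{u:\,u_J=a}O_{y,u}^2\leq q^{11n-r|J|/2}\,I.
\end{equation}

\medskip
\par\textbf{Step 4: The sixth moment of $H$:}
Choose a density $f'$ with $\tau(f'H^6)=\|H\|^6$. With six independent key sequences $y^1,\dots,y^6$,
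\[
\|H\|^6=\EE\sum_{u^1,\dots,u^6}\tau(f'Y),\qquad Y\deq O_{y^1,u^1}\cdots O_{y^6,u^6}.
\]
The \emph{pattern} of $(u^1,\dots,u^6)$ is the sequence of sets
\[
J_k\deq\big\{i\in[n]:u_i^k\in\operatorname{span}_\FF(u_i^1,\dots,u_i^{k-1})\big\},\qquad k=1,\dots,6,
\]
where the empty span is $\{0\}$. There are at most $64^n$ patterns. The pattern determines the dimension $j_i$ of the span of $u_i^1,\dots,u_i^6$, and
\begin{equation}\label{eq:count}
\sum_{k=1}^6|J_k|+\sum_{i=1}^nj_i=6n.
\end{equation}
Fix a pattern, and let $\sum'$ denote the sum over the tuples that have it.

The operator $Y$ is a linear combination of the $P_h$ with $h$ in the set
\[
Z\deq\prod_{i=1}^n\Big(\KK\times\Big\{\sum_{k=1}^6y_i^ku_i^k\Big\}\Big).
\]
Therefore $|\tau(f'Y)|\leq\|Y\|_2\big(\sum_{h\in Z}|\hat{f'}(h)|^2\big)^{1/2}$. A second use of the Cauchy--Schwarz inequality bounds the contribution of the pattern by $\sqrt{\alpha\beta}$, where
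\[
\alpha\deq\EE\,{\sum}'\,\|Y\|_2^2,\qquad\beta\deq\EE\,{\sum}'\,\sum_{h\in Z}|\hat{f'}(h)|^2.
\]
We show that each linear dependence makes $\alpha$ smaller, and each linear independence makes $\beta$ smaller.

To bound $\alpha$, write $Y=Y'O_{y^6,u^6}$, so that $\|Y\|_2^2=\tau(Y'O_{y^6,u^6}^2Y'^\dagger)$. The factor $Y'$ depends on neither $y^6$ nor $u^6$. Given $u^1,\dots,u^5$, the pattern leaves at most $q^{5n}$ possibilities for the restriction of $u^6$ to $J_6$. Apply \eqref{eq:spread} to each of them. After summing over $u^6$ and averaging over $y^6$, we are left with at most $q^{16n-r|J_6|/2}\|Y'\|_2^2$. Repeating this for $k=5,\dots,1$ gives
\[
\alpha\leq q^{96n-\frac r2\sum_k|J_k|}.
\]

To bound $\beta$, enlarge $\sum'$ to all tuples whose span on copy $i$ has dimension $j_i$ for each $i$. The keys of different copies are independent, so the sum and the expectation factor over the copies. By \eqref{eq:tensor} and \eqref{eq:theta},
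\[
\beta\leq\sum_{h\in\cV^n}|\hat{f'}(h)|^2\prod_{i=1}^nv_{j_i}(h_i)\leq q^{(2r+53)n-\frac r2\sum_ij_i}.
\]

By \eqref{eq:count}, $\alpha\beta\leq q^{(149-r)n}=q^{-101n}$ for every pattern. For $q\geq64$ this gives $\|H\|^6\leq64^nq^{-50n}\leq q^{-48n}$, that is, $\|H\|\leq q^{-8n}$. Substituting in \eqref{eq:toH}, we obtain $\EE_y\|g_y\|_1\leq3q^{-3n}\leq q^{-2n}$. This proves \eqref{eq:goal}.

\medskip
\par\textbf{Step 5: From trace norm to entropy:}
Expand $E_{L'_{y_i}}=E_0+(E_{L'_{y_i}}-E_0)$ on every copy to get
\[
E_{L'_y}f=I+\sum_{\emptyset\neq J\subseteq[n]}g_y^J\otimes I.
\]
Here $g_y^J$ is the operator $g_y$ formed from the marginal density of $f$ on the copies in $J$. It acts on a space of dimension $d^{|J|}$, so $\|g_y^J\|\leq d^{|J|}\|g_y^J\|_1$. Define $p>1$ by $1-1/p=c$. Then
\[
\|g_y^J\|_p\leq\|g_y^J\|_1^{1/p}\,\|g_y^J\|^{1-1/p}\leq q^{|J|}\|g_y^J\|_1.
\]
The triangle inequality and \eqref{eq:goal} now give
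\[
\EE_y\|E_{L'_y}f\|_p\leq\sum_{J\subseteq[n]}q^{-|J|}=(1+q^{-1})^n.
\]
By \eqref{eq:renyi} and Jensen's inequality,
\[
\EE_yD(E_{L'_y}f)\leq\frac nc\log(1+q^{-1})\leq nq^{-1/2}
\]
for large $\ell$. This proves Proposition~\ref{prop:entropy}, and with it Theorem~\ref{thm:main}.\hfill$\square$

\appendices

\section{Proof of Lemmas}
\subsection{Proof of Lemma \ref{lem:converse}}\label{app:converse}
Let $(P,R_1,R_2)$ be achievable with $P>0$, and take a corresponding protocol with $\epsilon<P$. Let $d_{ABC}\deq\dim(ABC)$ and $G\deq\dim(A_gB_gC_g)$. Comparing the input and output dimensions of the three unitaries shows that the yield equals $n\log d_{ABC}-\log G$. In particular, $G\leq d_{ABC}^n$.

Adjoining pure catalysts, applying unitaries and dephasing never decrease entropy. Consider first the state just after Alice's unitary and the dephasing of $M_1$. In it,
\begin{align*}
S(A_pA_g)+S(M_1)&\geq n\log\dim A,\\
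S(M_1B^nC^n)&=S(M_1)+n\log\dim(BC)-I(M_1;B^nC^n).
\end{align*}
The remaining operations take $M_1B^nC^n$ to $B_pB_gC_pC_g$ and leave $A_pA_g$ alone. By subadditivity,
\begin{align*}
S(A_p)+S(B_pC_p)+\log G&\geq S(A_pA_g)+S(M_1B^nC^n)\\
&\geq n\log d_{ABC}-I(M_1;B^nC^n).
\end{align*}
So the yield is at most $I(M_1;B^nC^n)+S(A_p)+S(B_pC_p)$.

Isometries preserve rank. Dephasing or discarding a register multiplies the rank by at most the dimension of that register. Starting from $A^n$ and from $M_1B^nC^n$ respectively, we see that the states of $A_p$ and of $B_pC_p$ have rank at most $K\deq\Theta_1\Theta_2d_{ABC}^{2n}$, whatever the size of the catalysts. Each has an eigenvalue at least $1-\epsilon$, and hence entropy at most $1+\epsilon\log K$. Thus
\[
n(P-\epsilon)\leq I(M_1;B^nC^n)+2+2\epsilon n\big(R_1+R_2+2\epsilon+2\log d_{ABC}\big).
\]
The register $M_1$ holds the outcome of a POVM on $A^n$, and $I(M_1;B^nC^n)\leq\log\Theta_1\leq n(R_1+\epsilon)$. Divide by $n$, let $n\to\infty$, and then let $\epsilon\to0$.\hfill$\square$

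\subsection{Proof of Lemma \ref{lem:random}}\label{app:random}
By \eqref{eq:pauli}, $P_h\otimes P_h^\dagger=(-1)^{h\cdot\Gamma h}P_h\otimes P_h$. The joint eigenvalues of the operators $P_h\otimes P_h$ are characters of $\FF_2^N$. Therefore
\begin{equation}\label{eq:eigen}
\vartheta(w)\leq\max_{e\in\FF_2^N}\Big|\sum_hw(h)(-1)^{h\cdot\Gamma h+e\cdot h}\Big|.
\end{equation}
Choose $\Gamma$ uniformly at random and put $t\deq\lceil\sqrt N\rceil\geq2$. For a nonempty set $T\subseteq\FF_2^N$, let
\[
\Sigma_{T,e}\deq\sum_{h\in T}(-1)^{h\cdot\Gamma h+e\cdot h}.
\]
In the expansion of $\EE\,\Sigma_{T,e}^{2t}$, the term of a tuple $(h_1,\dots,h_{2t})\in T^{2t}$ vanishes unless $\sum_ih_ih_i^T=0$ over $\FF_2$. This condition says that the $2t\times N$ matrix with rows $h_i$ has a self-orthogonal column space in $\FF_2^{2t}$. Its rank is then at most $t$, so some $t$ of the $h_i$ span all of them. There are at most $\binom{2t}{t}|T|^t2^{t^2}$ such tuples. By Markov's inequality,
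\[
\PP\big[|\Sigma_{T,e}|>2^{3t}\sqrt{|T|}\big]\leq2^{2t+t^2-6t^2}\leq2^{-4N}.
\]

For each weight $w$ in the list, order the points so that its values are $a_1\geq\dots\geq a_{2^N}$, and let $T_k$ consist of the first $k$ points. There are at most $2^{3N}$ triples $(w,k,e)$. Hence some $\Gamma$ satisfies $|\Sigma_{T_k,e}|\leq2^{3t}\sqrt k$ for all of them. Put $a_{2^N+1}\deq0$, so that $w=\sum_k(a_k-a_{k+1})\mathbf 1_{T_k}$. Then \eqref{eq:eigen}, summation by parts and the Cauchy--Schwarz inequality give
\[
\vartheta(w)\leq2^{3t}\sum_ka_k\big(\sqrt k-\sqrt{k-1}\big)\leq2^{3t}|w|\Big(\sum_{k\leq2^N}\frac1k\Big)^{1/2}\leq2^{3t}\sqrt{N+1}\,|w|.
\]
This is the claim.\hfill$\square$

\subsection{Proof of Lemma \ref{lem:weights}}\label{app:weights}
\emph{The weight $\lambda$.} Two $\KK$-lines either coincide or meet only at $0$. So $|\lambda|^2=(q^{4r}-1)\,\PP[L_x=L_{\tilde x}]$ for independent keys $x,\tilde x$. If $\tilde x=\gamma x$ with $\gamma\in\KK$, then $\gamma\in\FF\setminus\{0\}$, because the second components of $x$ and $\tilde x$ are nonzero vectors over $\FF$. Hence
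\[
|\lambda|^2\leq q^{4r}\,\frac{q-1}{q^r(q^s-1)}\leq q^{3r+1-s}=q^{-4}.
\]

\emph{The weights $w_u$.} For $u\neq0$, the map $(y,x_0)\mapsto y(x_0,u)$ is injective. So $w_u$ equals $1/(q^{4r}-1)$ on $(q^{4r}-1)q^r$ points and vanishes elsewhere. The weight $w_0$ equals $(q^r-1)/(q^{4r}-1)$ on the $q^{4r}-1$ nonzero points of $\KK\times\{0\}$ and vanishes elsewhere. Thus
\[
|w_u|^2=\frac{q^r}{q^{4r}-1}\quad(u\neq0),\qquad|w_0|^2=\frac{(q^r-1)^2}{q^{4r}-1},
\]
and both are at most $q^{-2r}$.

\emph{The weight $\bar w$.} The weights $w_u$ and $w_{u'}$ are equal if $\FF u=\FF u'$, and have disjoint supports otherwise. Therefore
\[
|\bar w|^2=|w_0|^2+(q^s-1)(q-1)\frac{q^r}{q^{4r}-1}\leq1+q^{s+1-3r}=1+q^6\leq q^8.
\]

\emph{The weights $v_j$.} Letting $y^1,\dots,y^6$ range over all of $\KK$ reduces any probability by a factor of at most $(1-q^{-4r})^{-6}\leq2$. Regard $z\in\KK^s$ as a $4r\times s$ matrix over $\FF$. If $u^1,\dots,u^6$ span a $j$-dimensional space $U$, then $\sum_ky^ku^k$ becomes uniform on the $q^{4rj}$ matrices whose rows lie in $U$. At most $q^{6j}$ tuples span a given $U$. If $z$ has rank $i\leq j$, at most $q^{s(j-i)}$ such spaces $U$ contain its rows. So
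\[
v_j(h_0,z)\leq2q^{6j-4rj+s(j-i)},
\]
and $v_j(h_0,z)=0$ if the rank of $z$ exceeds $j$. There are $q^{4r}$ values of $h_0$ and at most $q^{(4r+s)i}$ matrices of rank $i$. Since $s\leq4r$, the largest term in the following sum is the one with $i=j$:
\[
|v_j|^2\leq4q^{4r+12j-8rj}\sum_{i=0}^jq^{(4r+s)i+2s(j-i)}\leq28\,q^{4r-rj+17j}\leq q^{4r-rj+104}.
\]
Taking square roots finishes the proof.\hfill$\square$

\section{Proof of Proposition \ref{prop:limits} and the Corollaries}
\subsection{Proof of Proposition \ref{prop:limits}}\label{app:limits}
Lemma~\ref{lem:converse} gives the bound $R_1$, and exchanging the two senders gives $R_2$. For a POVM on $A^n$, the Holevo information between its outcome and a purification of $A^n$ is at most $S(A^n)=n\log d$. By data processing, $I(M;B^nC^n)\leq n\log d$, and also $I(M;B^nC^n)\leq nI(A;BC)_\omega$. The last quantity is additive on $\omega\otimes\omega'$. For the two remaining bounds it thus suffices to show that $I(A;BC)_\omega\leq2d^4\kone(\omega)$.

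Let $\omega_\zeta$ be the state of $AB$ given $C=\zeta$. For Hermitian Pauli operators $Q$ on $A$ and $Q'$ on $B$, put $t_\zeta(Q,Q')\deq\Tr[(Q\otimes Q')\omega_\zeta]$, and let
\[
T\deq\EE_\zeta\sum_{(Q,Q')\neq(I,I)}t_\zeta(Q,Q')^2.
\]
By \eqref{eq:renyi} with $p=2$ and Jensen's inequality,
\[
I(A;BC)_\omega=\EE_\zeta D(d^2\omega_\zeta)\leq\log(1+T)\leq T/\ln2.
\]
Now let each sender measure one of the $d^2$ Pauli operators, chosen uniformly, and report both the choice and the outcome. For $(Q,Q')\neq(I,I)$, the product of the two outcomes is an unbiased sign, whose mean given $C=\zeta$ is $t_\zeta(Q,Q')$. Pinsker's inequality gives $\kone(\omega)\geq T/(2d^4\ln2)$, as required.\hfill$\square$

\subsection{Proof of Corollaries \ref{cor:gap} and \ref{cor:corr}}\label{app:cor}
\emph{Corollary \ref{cor:corr}(a).} The upper bound follows from \eqref{eq:holevo}, Proposition~\ref{prop:entropy} and data processing. In the protocol for $\rho\otimes\sigma$, the outcome $m_1$ is uniform on $\FF_2^N$. Given $m_2$ and $CC'$, it is confined by \eqref{eq:parity} to $2^{N-\ell}$ values. So $I(M_1;M_2CC')\geq\ell$.

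\emph{Corollary \ref{cor:corr}(b).} The pair $(m_1,m_2)$ is uniform, so \eqref{eq:parity} likewise gives $I(M_1M_2;CC')\geq\ell$. For the upper bound, refine a separable POVM on $A^nB^n$ into elements $p_mf_m\otimes f'_m$ with densities $f_m,f'_m$. This can only increase the information. Given the keys, $A^nB^n$ is maximally mixed, so the outcome is independent of the keys and has distribution $(p_m)$. By \eqref{eq:steer}, the conditional probability of $\chi$ given the keys and $m$ is
\[
\tau\big(\Lambda_\chi\,E_Lf_m^T\big),\qquad\Lambda_\chi\deq\frac1{|L|}\,\sZ^e(E_Lf'_m)\sZ^e,
\]
where $\chi(h)=(-1)^{e\cdot h}$ on $L$. The operators $\Lambda_\chi$ form a POVM, and $\tau(\Lambda_\chi)=1/|L|$. By data processing, this conditional distribution has relative entropy at most $D(E_Lf_m^T)$ to the uniform one. Hence $I(M;C^n)$ is at most the right side of \eqref{eq:holevo}, and Proposition~\ref{prop:entropy} applies.

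\emph{Corollary \ref{cor:gap}.} Let Charlie hold a fair bit together with both registers $C$ and $C'$. If the bit is $0$, then $ABC$ is in the state $\rho$ and $C'$ is independent and uniform. If it is $1$, then $ABC'$ is in the state $\sigma$ and $C$ is independent and uniform. The resulting state $\mu$ lies in $\cP_d$.

The outcomes of any measurements on one copy are independent of the bit. Their information about Charlie's register is therefore the average of the values for $\rho$ and for $\sigma$. Corollary~\ref{cor:corr}(b) with $n=1$ gives $\kone(\mu)\leq d^{-c/2}$.

For achievability, Alice and Bob group their copies into pairs and act on every pair as in the protocol for $\rho\otimes\sigma$. Their action is symmetric in the two members of a pair and does not depend on Charlie's bits. It costs $N/2$ bits per copy on each link. Charlie obtains $\ell$ pure qubits from each pair whose two bits differ, and moves these qubits into $C_p$ by a permutation controlled on the bits. By the law of large numbers, every rate below $\ell/4$ per copy is achieved with vanishing error. Using only a fraction of the copies gives
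\[
\kto(\mu,R_1,R_2)\geq\frac c2\min\{R_1,R_2,N/2\}\geq\frac c4\min\{R_1,R_2,\log d\}.
\]
This proves the corollary.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{HHO} M.~Horodecki, P.~Horodecki, and J.~Oppenheim, ``Reversible transformations from pure to mixed states and the unique measure of information,'' \emph{Phys. Rev. A}, vol.~67, 062104, 2003.
\bibitem{OHHH} J.~Oppenheim, M.~Horodecki, P.~Horodecki, and R.~Horodecki, ``Thermodynamical approach to quantifying quantum correlations,'' \emph{Phys. Rev. Lett.}, vol.~89, 180402, 2002.
\bibitem{Dev} I.~Devetak, ``Distillation of local purity from quantum states,'' \emph{Phys. Rev. A}, vol.~71, 062303, 2005.
\bibitem{KD} H.~Krovi and I.~Devetak, ``Local purity distillation with bounded classical communication,'' \emph{Phys. Rev. A}, vol.~76, 012321, 2007.
\bibitem{AP} T.~A. Atif and S.~S. Pradhan, ``Multi-party quantum purity distillation with bounded classical communication,'' arXiv:2203.05511, 2022.
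\bibitem{BP} I.~Bernard and A.~Padakandla, ``Efficient one-shot simulation of network instruments and multi-party purity distillation,'' arXiv:2611.09641, 2026.
\bibitem{THLD} B.~M. Terhal, M.~Horodecki, D.~W. Leung, and D.~P. DiVincenzo, ``The entanglement of purification,'' \emph{J. Math. Phys.}, vol.~43, pp.~4286--4298, 2002.
\bibitem{BHSS} P.~Badziag, M.~Horodecki, A.~Sen(De), and U.~Sen, ``Locally accessible information: How much can the parties gain by cooperating?'' \emph{Phys. Rev. Lett.}, vol.~91, 117901, 2003.
\bibitem{Has} M.~B. Hastings, ``Superadditivity of communication capacity using entangled inputs,'' \emph{Nature Physics}, vol.~5, pp.~255--257, 2009.
\bibitem{Wang} J.~Wang, ``Unbounded Holevo additivity gaps in finite dimensions,'' arXiv:2609.18222, 2026.
\bibitem{CY} B.~Collins and S.-G. Youn, ``Additivity violation of the regularized minimum output entropy,'' \emph{Doc. Math.}, vol.~27, 2022.
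\bibitem{Sch} L.~Schmitt, ``A marginal bound on entanglement cost and classical capacity,'' arXiv:2612.24962, 2026.
\bibitem{DLT} D.~P. DiVincenzo, D.~W. Leung, and B.~M. Terhal, ``Quantum data hiding,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, pp.~580--598, 2002.
\bibitem{Blom} R.~Blom, ``An optimal class of symmetric key generation systems,'' in \emph{Proc. EUROCRYPT}, 1984, pp.~335--338.
\bibitem{SST} P.~W. Shor, J.~A. Smolin, and A.~V. Thapliyal, ``Superactivation of bound entanglement,'' \emph{Phys. Rev. Lett.}, vol.~90, 107901, 2003.
\bibitem{HW} P.~Hayden and A.~Winter, ``Counterexamples to the maximal $p$-norm multiplicativity conjecture for all $p>1$,'' \emph{Commun. Math. Phys.}, vol.~284, pp.~263--280, 2008.
\bibitem{Mon} A.~Montanaro, ``Weak multiplicativity for random quantum channels,'' \emph{Commun. Math. Phys.}, vol.~319, pp.~535--555, 2013.
\bibitem{FN} M.~Fukuda and I.~Nechita, ``Additivity rates and PPT property for random quantum channels,'' \emph{Ann. Math. Blaise Pascal}, vol.~22, pp.~1--72, 2015.
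\bibitem{HO} M.~B. Hastings and R.~O'Donnell, ``Optimizing strongly interacting fermionic Hamiltonians,'' in \emph{Proc. STOC}, 2022.
\bibitem{SY} G.~Smith and J.~Yard, ``Quantum communication with zero-capacity channels,'' \emph{Science}, vol.~321, pp.~1812--1815, 2008.
\end{thebibliography}

\end{document}
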